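# When the Falsification Adaptive Set Does Not Depend on How Exogeneity Is Relaxed

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the salvage of a falsified instrumental variable model depend on how it is relaxed? We study models that combine support restrictions with an exogenous instrument. We consider all relaxations of exogeneity that compare neighboring instrument values and are monotone in the Blackwell order. For finite models we prove a dichotomy. If the model satisfies a compatibility condition on spanning trees, then all strictly monotone relaxations give the same falsification adaptive set, for all data and every parameter. If it does not, then on an open set of data two such relaxations give opposite signs for some parameter. The Imbens–Angrist model, with adjacent values of an ordered instrument as neighbors, has the invariance property even with continuous outcomes. We also prove invariance for monotone models with a continuous scalar instrument. That result assumes compactly supported observables, a bounded observed score, and latent distributions that vary smoothly with the instrument. In these monotone models, with a binary treatment and a positive first stage, the salvaged local average and marginal treatment effects are point identified. They are instrumental variable estimands whose instrument is the residual from an isotonic regression.

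**JEL classification:** C14; C18; C21; C26

**Keywords:** Instrumental Variables, Falsification, Sensitivity Analysis, Blackwell Order, Marginal Treatment Effects

## 1 Introduction

Instrumental variable models can be refuted even when treatment effects are arbitrarily heterogeneous. Masten and Poirier (2020) propose a response: weaken the assumptions until the data no longer refute them, and report the parameter values that survive. This *falsification adaptive set* (FAS) involves no sensitivity parameter. It does involve a choice of how to measure violations. Masten and Poirier close by noting that this choice matters and that the FAS generally has to be worked out anew for each model and each relaxation. They suggest looking for results that cover a whole class of models.

This leaves a basic question open. Is the FAS a feature of the model and the data, or of the researcher's preferred measure of dependence? We answer it for relaxations of exogeneity in models defined by support restrictions. The researcher declares which instrument values are neighbors. A relaxation may be any measure of how the latent distribution differs between neighbors, provided that garbling the latent variable cannot increase it. It is *strict* if every loss of information lowers it.

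Our first main result characterizes the finite models in which all strict relaxations always have the same FAS (theorem 2). The condition is that observations which are pairwise compatible along a spanning tree of neighbors are jointly compatible. When it holds, the falsification frontier is a single point, and one set of parameter values lies inside every nonempty identified set produced by any of these relaxations. When it fails, there are data for which two strict relaxations disagree about the sign of a parameter. If the neighbors form a tree, the positive result extends to continuous outcomes under a closedness condition (theorem 1). It covers ordered instruments with a monotone first stage, as in judge designs.

Our second main result treats monotone models with a continuous scalar instrument (theorem 3). Under compactness and a bounded observed score, we construct one latent population that fits the data and whose dependence on the instrument is minimal at almost every instrument value, among all smooth alternatives. This splits the observed response to the instrument into a causal part and a confounding part.

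These results give simple formulas. Take a binary instrument $Z$, a binary treatment $X$ with a monotone and positive first stage, and an integrable outcome $Y$. Let $e$ be the least squares fit to $Z$ among functions of $(X,Y)$ that are no larger for any treated unit than for any untreated unit. Under every strict relaxation, the FAS for the local average treatment effect is the single number
$$\frac{\operatorname{cov}(Y,Z-e)}{\operatorname{cov}(X,Z-e)}.$$
This is the 2SLS estimand that controls for $e$. It equals the Wald estimand when the model is not falsified.

For two instrument values, the existence of a least informative pair of distributions is known from robust testing and differential privacy (Huber and Strassen 1973, Chan and Xue 2024, Chan 2026). We use it as a building block. Our contributions are the characterization for many instrument values, the construction for a continuum of values, and the resulting falsification adaptive sets. Appendix A discusses related work, and appendices B and C contain the proofs.

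## 2 Salvaging Without Choosing a Relaxation

In this section we define the models and relaxations, and explain what makes the choice among relaxations irrelevant.

### 2.1 Models

Until section 4, the instrument $Z$ takes values in a finite set $\mathcal Z$, each with positive probability. Let $W$ collect the other observables, and let $P_z$ be its distribution on $\mathcal W_z$ given $Z=z$. Each unit has a latent type $U\in\mathcal U$. The model specifies the set $G_z(u)\subseteq\mathcal W_z$ of observations that type $u$ can produce at $z$.

A *structure* is a distribution $\mu$ of $(U,W,Z)$ that gives $(W,Z)$ its observed distribution and satisfies $W\in G_Z(U)$ almost surely. The baseline model adds exogeneity: $U$ is independent of $Z$. This is a generalized instrumental variable model in the sense of Chesher and Rosen (2017), with the distribution of $U$ unrestricted.

Call $(w_z)_{z\in A}$ *compatible* if some type $u$ has $w_z\in G_z(u)$ for all $z\in A$. Let $H_{zz'}$ be the set of compatible pairs $(w_z,w_{z'})$.

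**Assumption A1** (Regularity). The spaces $\mathcal U$ and $\mathcal W_z$ are Polish. Each $G_z$ has nonempty values and a Borel graph, and each point of $\mathcal W_z$ lies in some $G_z(u)$. Each $H_{zz'}$ is closed.

**Example 1** (Exogeneity alone). Fix a treatment $x$ and let $U=Y_x$. Let $W=Y$ if $X=x$, and $W=*$ otherwise. Then $G_z(u)=\{u,*\}$. This is the single instrument model in section 5 of Masten and Poirier (2020), which treats each potential outcome separately.

**Example 2** (Monotone first stage). Let $\mathcal Z$ be ordered and let $X$ take finitely many ordered values. The type lists the potential outcomes $Y_x$ and the potential treatments $X(z)$, which are nondecreasing in $z$ (Imbens and Angrist 1994). We observe $W=(X(Z),Y_{X(Z)})$. Write
$$(x,y)\le(x',y')\quad\text{if } x<x' \text{ or } (x,y)=(x',y'). \tag{1}$$
A tuple is compatible exactly when it is nondecreasing in this order. The same holds for a continuous treatment with individual marginal effects in $[a,b]$, if the order is defined by $x\le x'$ and $a(x'-x)\le y'-y\le b(x'-x)$.

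### 2.2 Relaxations

Fix a connected graph $\Gamma$ on $\mathcal Z$. Its edges join the instrument values that are to be compared. The natural graph for an ordered instrument is the path through consecutive values. For each edge, define the *latent propensity*
$$\pi_{zz'}=\mathbb P(Z=z'\mid U,\ Z\in\{z,z'\}).$$
Distributions and moments attached to an edge are always conditional on $Z\in\{z,z'\}$. Exogeneity holds exactly when every $\pi_{zz'}$ is constant.

Write $A\le_{\rm cx}B$ if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for all convex $\phi:\mathbb R\to\mathbb R$. Write $\mu\preceq\mu'$ if, on every edge, the latent propensity under $\mu$ is below that under $\mu'$ in this order. By Blackwell (1953), this says that on each edge the type under $\mu$ is a garbling of the type under $\mu'$.

**Definition 1.** A *monotone relaxation* is a map $D$ from structures to a partially ordered set, such as $[0,\infty]^m$, for which $\mu\preceq\mu'$ implies $D(\mu)\le D(\mu')$. It is *strict* if, in addition, $\mu\preceq\mu'$ and $D(\mu)=D(\mu')$ together imply $\mu'\preceq\mu$.

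On one edge, $\mathbb E\phi(\pi)$ is strict for any continuous, strictly convex $\phi$ on $[0,1]$. This covers the $R^2$ of the instrument on the type, mutual information, and Hellinger distance. Total variation, $c$-dependence (Masten and Poirier 2018), and the marginal sensitivity model (Tan 2006) are monotone, though generally not strict. With several edges, one may list these measures separately or add them with positive weights.

For a parameter $\theta(\mu)$, the identified set at $\delta$ is $\Theta_D(\delta)=\{\theta(\mu):D(\mu)\le\delta\}$. Following Masten and Poirier (2020), the *falsification frontier* consists of the minimal $\delta$ at which this set is nonempty. The FAS is the union of $\Theta_D(\delta)$ over the frontier.

### 2.3 Least Structures

Call a structure $\mu^*$ *least* if $\mu^*\preceq\mu$ for every structure $\mu$. Let $\Theta^*$ be the set of values that $\theta$ takes on least structures.

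**Proposition 1.** Suppose a least structure $\mu^*$ exists.

1. For every monotone relaxation, the frontier is the single point $D(\mu^*)$, and every nonempty $\Theta_D(\delta)$ contains $\Theta^*$.
2. For every strict relaxation, the FAS equals $\Theta^*$.

Thus $\Theta^*$ is exactly the set of values that no non-falsified sensitivity analysis in this class can rule out. In particular, two such analyses cannot give disjoint sets. The question is when least structures exist.

## 3 Discrete Instruments

### 3.1 Two Instrument Values

Let $Z\in\{0,1\}$. Call a Borel function $g(w,z)$ *admissible* if
$$g(w_1,1)\le g(w_0,0)\quad\text{for all }(w_0,w_1)\in H_{01}.$$
Moving a unit from $z=0$ to $z=1$ cannot raise such a function. Any positive correlation between $g(W,Z)$ and $Z$ must therefore come from confounding.

Define the *isotonic propensity* $e=e(W,Z)$ as the minimizer of $\mathbb E[(Z-g(W,Z))^2]$ over admissible $g$ with values in $[0,1]$. It is a function of observables only. The next result is the two-distribution theorem cited in the introduction, in the form we need.

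**Proposition 2.** Suppose A1 holds and $Z$ is binary. Then $e$ exists, is almost surely unique, and satisfies $\mathbb E(Z\mid e)=e$. In every structure,
$$e\le_{\rm cx}\pi\qquad\text{and}\qquad \operatorname{var}(\pi)\ge\operatorname{var}(e)+\mathbb E[(\pi-e)^2]. \tag{2}$$
Some structure has $\pi=e$ almost surely, and these are exactly the least structures.

The baseline model is therefore falsified exactly when $e$ is not constant. When $0<e<1$, define the reweighted distributions
$$P_1^*(B)=\mathbb E\left[\frac{Z\,\mathbf 1(W\in B)}{e}\right],\qquad P_0^*(B)=\mathbb E\left[\frac{(1-Z)\,\mathbf 1(W\in B)}{1-e}\right].$$

**Corollary 1.** Suppose A1 holds, $Z$ is binary, and $0<e<1$ almost surely.

1. If $\theta$ depends only on the distribution of $U$, then $\Theta^*$ is the baseline identified set evaluated at $P^*$.
2. Every pair $Q=(Q_0,Q_1)$ that does not falsify the baseline model satisfies $\mathbb E\log (dQ_Z/dP^*_Z)(W)\le0$, with equality only if $Q=P^*$. The derivative is that of the absolutely continuous part.

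By part 1, any sharp baseline bounds can be reused after reweighting. By part 2, $P^*$ is the maximum likelihood pseudo-true distribution. Masten and Poirier present pseudo-true values as a different response to falsification from their own. Under the conditions of corollary 1, the two responses coincide for every strict relaxation.

### 3.2 Many Instrument Values

Each edge has its own isotonic propensity $e_{zz'}$, which bounds $\pi_{zz'}$ from below in the sense of (2). Whether one structure attains all these bounds depends on the following condition.

**Assumption A2** (Tree compatibility). For every spanning tree of $\Gamma$, each tuple $(w_z)_{z\in\mathcal Z}$ that is pairwise compatible on the edges of that tree is compatible.

**Theorem 1.** Suppose A1 and A2 hold and $\Gamma$ is a tree. Then least structures exist for all data. They are the structures with $\pi_{zz'}=e_{zz'}$ on every edge.

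Example 2 satisfies A2 on the path, because its order is transitive. An encouragement design in which arm $z$ can only move a unit into treatment $z$ also satisfies A2, on the star that joins each arm to the control arm.

For finite models the condition is necessary as well as sufficient, on any connected graph.

**Theorem 2.** Suppose A1 holds and $\mathcal U$ and the $\mathcal W_z$ are finite. Fix the distribution of $Z$.

1. If A2 holds, least structures exist for all data. Hence all strict relaxations have the same FAS for every parameter.
2. If A2 fails, there is a nonempty open set of data $(P_z)$ with the following property. At each of its points there are two strict relaxations and a parameter $\theta=\mathbb E[g(U,Z)]$ such that one FAS lies in $(-\infty,0)$ and the other in $(0,\infty)$. Both relaxations can be taken to be positively weighted sums of the variances $\operatorname{var}(\pi_{zz'})$.

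Example 1 fails A2 on a path with three values, since $(0,*,1)$ is compatible on both edges but not jointly. To see the consequence, let the three values be equally likely. Suppose everyone has $X=x$ at the first and third values, where a binary outcome has means $0.2$ and $0.8$, and nobody does at the second. Putting almost all weight on the first edge gives $\mathbb E(Y_x)$ near $0.4$. Putting it on the second gives a value near $0.6$.

The next lemma shows how restrictive A2 is when $\Gamma$ has cycles.

**Lemma 1.** Suppose A1 and A2 hold. For each cycle of $\Gamma$ there are labeling maps $\ell_z$ on the sets $\mathcal W_z$ such that, on every edge of the cycle,
$$H_{zz'}=\{(w,w'):\ell_z(w)=\ell_{z'}(w')\}.$$

On a cycle, then, the model can say only that some observed label is unaffected by the instrument. With a nontrivial treatment and outcome, neither example has this form. So in their finite versions, invariance fails if all pairs among three or more values are compared. It also fails for two binary instruments that each move treatment monotonically and are each varied with the other held fixed, since that graph is a four-cycle.

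### 3.3 Closed Form Falsification Adaptive Sets

Consider example 2 on the path, with a binary treatment. Fix adjacent values $z<z'$, condition on $Z\in\{z,z'\}$, and recode these values as 0 and 1. The parameter is the average effect for compliers in this population,
$$\text{LATE}=\mathbb E[Y_1-Y_0\mid X(0)<X(1)].$$
Let $q=\mathbb P(Z=1\mid X,Y)$, and let $\kappa\in[0,1]$ solve
$$\mathbb E[X(q-\kappa)_+]=\mathbb E[(1-X)(\kappa-q)_+]. \tag{3}$$
A solution exists by the intermediate value theorem.

**Proposition 3.** In this setting, $e=X\min\{q,\kappa\}+(1-X)\max\{q,\kappa\}$. If $\mathbb E|Y|<\infty$ and $\operatorname{cov}(X,Z)>0$, then under every strict relaxation the FAS for the LATE is the single point
$$\beta^*=\frac{\operatorname{cov}(Y,Z-e)}{\operatorname{cov}(X,Z-e)}.$$

For instance, let $\mathbb P(Z=1)=1/2$. Let the cells $(X,Y)=(1,1),(1,0),(0,1),(0,0)$ have probabilities $(0.5,0.1,0.2,0.2)$ at $Z=1$ and $(0.1,0.2,0.3,0.4)$ at $Z=0$. The second cell falsifies the model. The Wald estimand is $1$, whereas $\kappa=9/17$ and $\beta^*=20/31$.

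Next consider example 1 with a binary instrument and $p=\mathbb P(Z=1)$. Let $f_z$ be the subdensity of $Y$ on $\{X=x\}$ given $Z=z$, with respect to any dominating measure. The baseline model is falsified when $\int\max\{f_0,f_1\}>1$ (Kitagawa 2021). Let $q(y)=\mathbb P(Z=1\mid X=x,Y=y)$.

**Proposition 4.** In this setting, suppose $\int\max\{f_0,f_1\}>1$ and $\mathbb P(X\ne x\mid Z=z)>0$ for both $z$. The equations
$$(1-\underline\kappa)\,\mathbb P(X\ne x,Z=1)=\mathbb E[\mathbf 1(X=x)(\underline\kappa-q)_+],$$
$$\overline\kappa\,\mathbb P(X\ne x,Z=0)=\mathbb E[\mathbf 1(X=x)(q-\overline\kappa)_+]$$
have unique solutions, and $0<\underline\kappa<p<\overline\kappa<1$. Let $e(y)$ be $q(y)$ clipped to $[\underline\kappa,\overline\kappa]$. Under every strict relaxation, the FAS for the density of $Y_x$ is the single function
$$f^*=\max\left\{\frac{pf_1}{e},\ \frac{(1-p)f_0}{1-e}\right\}.$$
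The falsification point for $c$-dependence is $\max\{p-\underline\kappa,\ \overline\kappa-p\}$.

### 3.4 Sensitivity Analysis and Estimation

The true structure need not be least. Inequality (2) limits the resulting error in terms of the confounding that is left over after accounting for what the data reveal.

**Corollary 2.** Suppose the conditions of proposition 3 hold and $\mathbb E(Y^2)<\infty$. For any structure, let $\eta=\sqrt{\operatorname{var}(\pi)-\operatorname{var}(e)}$, and let $\tau$ be the average effect for compliers weighted by $\pi(1-\pi)$. Then
$$|\tau-\beta^*|\le\frac{\eta\,\operatorname{sd}(Y-\beta^*X)}{\operatorname{cov}(X,Z-e)-\eta\,\operatorname{sd}(X)}$$
whenever the denominator is positive.

The numerator and denominator of $\beta^*$ are also stable in the data. Let $\|\cdot\|$ denote the total variation norm, that is, the $L^1$ distance between densities.

**Proposition 5.** Suppose A1 holds and $Z$ is binary. Let $P$ and $P'$ be distributions of $(W,Z)$ with isotonic propensities $e$ and $e'$. For every Borel $f$ with $|f|\le1$,
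$$\big|\mathbb E_P[(Z-e)f(W)]-\mathbb E_{P'}[(Z-e')f(W)]\big|\le2\|P-P'\|.$$

With $N$ support points and $n$ independent observations, the empirical distribution satisfies $\mathbb E\|\widehat P-P\|\le\sqrt{N/n}$. So for a fixed finite support, the sample analog of $\beta^*$ is $\sqrt n$-consistent uniformly over distributions with $\operatorname{cov}(X,Z)$ bounded below by a positive constant. It needs no tuning parameter and no preliminary specification test.

## 4 A Continuous Instrument

In this section $Z$ takes values in $[0,1]$, and comparisons between neighbors become derivatives.

**Assumption B1** (Monotone model). $\mathcal W$ is a compact metric space with a closed partial order. A type is a right-continuous, nondecreasing path $u:[0,1]\to\mathcal W$, and $W=U_Z$.

**Assumption B2** (Bounded score). There is a Borel function $\sigma$ with $|\sigma|\le M<\infty$ such that, for all $z$,
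$$\frac{dP_z}{dP_0}(w)=\exp\int_0^z\sigma_t(w)\,dt.$$

Both orders in example 2 are allowed. A binary treatment with order (1) gives the threshold crossing model of Heckman and Vytlacil (2005).

A structure is now a family of distributions $\mu_z$ of $U$ given $Z=z$, with expectations $\mathbb E_z$, such that $U_z$ has distribution $P_z$ under $\mu_z$. We restrict attention to *smooth* structures. These have a jointly measurable *latent score* $S_z(u)$ with $\int_0^1\mathbb E_t|S_t|\,dt<\infty$ and
$$\mu_z(A)=\mu_0(A)+\int_0^z\mathbb E_t[S_t\mathbf 1_A]\,dt$$
for every event $A$. Exogeneity means $S=0$.

Write $\mu\preceq\mu'$ if $S_z\le_{\rm cx}S'_z$ for almost every $z$, where each score has its distribution given $Z=z$. Definition 1 and proposition 1 carry over unchanged. Integrated Fisher information, $\int_0^1\mathbb E_z(S_z^2)\,dz$, is a strict relaxation. A bound on the size or the range of the latent score is a monotone one.

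Define the *isotonic score* $s$ as the minimizer of
$$\int_0^1\!\!\int(\sigma_z-g_z)^2\,dP_z\,dz$$
over bounded Borel functions $g_z(w)$ that are nonincreasing in $w$.

**Theorem 3.** Suppose B1 and B2 hold. Then $s$ exists and is unique almost everywhere. Moreover:

1. In every smooth structure and for almost every $z$, we have $s_z(U_z)\le_{\rm cx}S_z$ and
$$\mathbb E_z(S_z^2)\ge\mathbb E_z[s_z(U_z)^2]+\mathbb E_z[(S_z-s_z(U_z))^2].$$
2. Some smooth structure has $S_z=s_z(U_z)$ almost surely for almost every $z$. These are exactly the least structures, so all strict relaxations have the same FAS.
3. In every least structure, for almost every $z$ and all continuous $f$,
$$\lim_{h\downarrow0}\frac{\mathbb E_z[f(U_{z+h})-f(U_z)]}{h}=\int f\,(\sigma_z-s_z)\,dP_z.$$

The left side of part 3 is the causal effect of a small increase in the instrument on the units who have $Z=z$. The observed derivative of $\mathbb E[f(W)\mid Z=z]$ is $\int f\sigma_z\,dP_z$. Every strict relaxation therefore attributes the same part of it, $\int fs_z\,dP_z$, to confounding.

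**Corollary 3.** Suppose B1 and B2 hold, with a binary treatment, outcomes in a compact subset of $\mathbb R$, and order (1). Let $\kappa_z$ be the smallest solution in $[-M,M]$ of
$$\mathbb E_z[X(\sigma_z-\kappa)_+]=\mathbb E_z[(1-X)(\kappa-\sigma_z)_+],$$
and let $R_z=X(\sigma_z-\kappa_z)_+-(1-X)(\kappa_z-\sigma_z)_+$. Then $R_z=\sigma_z-s_z$. In every least structure, for almost every $z$ at which $\partial_z\mathbb P(X=1\mid Z=z)>0$,
$$\lim_{h\downarrow0}\mathbb E_z[Y_1-Y_0\mid X(z)<X(z+h)]=\frac{\mathbb E_z(YR_z)}{\mathbb E_z(XR_z)}.$$

So the effect for units at the margin of treatment is point identified on the frontier of every strict relaxation. If the baseline model is not falsified, then $s=0$ and the formula is the usual local instrumental variable estimand.

## 5 Conclusion

### Summary

We asked when the FAS is the same for all strict relaxations of exogeneity between neighboring instrument values. For finite support models, this holds for all data and parameters exactly when A2 holds. Under our regularity conditions it also holds for monotone models with an ordered scalar instrument, discrete or continuous. In those models the salvage is computed by isotonic regression.

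### Future Research

We relaxed exogeneity while keeping the support restrictions fixed. Bounds on the share of defiers or on the size of direct effects are different relaxations and may give different answers. Our results also do not cover the linear model defined by covariance restrictions. Confidence intervals for the salvaged effects remain to be developed.

## A Related Literature

### Salvage and Sensitivity Analysis

Masten and Poirier (2020) introduce the FAS and derive it for example 1 under $c$-dependence. Diegert, Masten, and Poirier (2026) extend that analysis to a class of relaxations given by linear inequalities, each with its own linear program. Apfel and Windmeijer (2026) show that in the linear model the FAS depends on whether exclusion or exogeneity is relaxed. Li, Kédagni, and Mourifié (2024) show that relaxations of a refuted model can be discordant. Theorem 2 determines when discordance can occur in our class. Hounyo (2026) studies inference after relaxation.

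Dahl, Huber, and Mellace (2023) and Liao (2024) salvage the LATE by allowing defiers. Their estimand also uses positive parts of density differences. It thresholds $q$ at $\mathbb P(Z=1)$, whereas ours thresholds it at the solution of (3).

### Least Favorable Distributions

The existence statement in proposition 2 is not new. Huber and Strassen (1973) construct least favorable pairs for capacities, and Kaido and Zhang (2019) use them to test incomplete models. Chan and Xue (2024) prove that a finite bipartite relation carries a pair of distributions that is closest under every divergence satisfying data processing. They build on the decomposition of Fujishige (1980), and Chan (2026) treats measurable relations. These results concern two distributions. Theorems 1–3 concern many distributions, or a continuum, on a common latent space.

Several other ideas we use are also known:

- The clipping in proposition 4 has the form of Huber's (1965) least favorable likelihood ratio.
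- The optimality of isotonic regression for many convex criteria at once is due to Barlow and Brunk (1972).
- The condition $\pi=e$ is a form of coarsening at random, whose link to maximum likelihood appears in Gill, van der Laan, and Robins (1997). Kaido and Molinari (2024) study pseudo-true sets in incomplete models.
- Gluing distributions along a tree goes back to Vorob'ev (1962).
- When $s=0$, part 2 of theorem 3 is the existence of a monotone process with given stochastically ordered marginals (Kamae and Krengel 1978). Theorem 3 allows marginals that are not ordered.

## B Proofs for Sections 2 and 3

We use two standard results on Polish spaces.

*Coupling* (Strassen 1965, theorem 11). Let $H$ be a closed relation, and let $\alpha$ and $\beta$ be finite measures of equal mass. Suppose $\beta(B)\le\alpha(A)$ for all Borel $A,B$ such that $A$ contains every point related to a point of $B$. Then some measure concentrated on $H$ has marginals $\alpha$ and $\beta$.

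*Selection* (Jankov–von Neumann; Kechris 1995, theorem 18.1). A Borel relation has a universally measurable selection on its projection.

**Proof of proposition 1.** Monotonicity gives $D(\mu^*)\le D(\mu)$ for all $\mu$, with equality when $\mu$ is least. So $\Theta_D(\delta)$ is nonempty exactly when $\delta\ge D(\mu^*)$, and it then contains $\Theta^*$. If $D$ is strict and $D(\mu)=D(\mu^*)$, then $\mu\preceq\mu^*$, so $\mu$ is least. ∎

**Proof of proposition 2.**

*Step 1: The projection.* The admissible functions with values in $[0,1]$ form a convex set. It is closed in $L^2$, since the pointwise upper limit of an almost surely convergent subsequence is admissible. So $e$ exists and is unique.

Clipping to $[0,1]$ preserves admissibility and cannot increase the loss. Hence $e$ is optimal among all bounded admissible functions. Perturb it to $e+\varepsilon g$ with $g$ bounded and admissible, and to $e\pm\varepsilon h(e)$ with $h$ Lipschitz. Both are admissible for small $\varepsilon>0$. The first order conditions give
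$$\mathbb E[(Z-e)g]\le0\qquad\text{and}\qquad\mathbb E(Z\mid e)=e. \tag{4}$$
Conversely, expanding the square shows that an admissible function with values in $[0,1]$ is the minimizer if it satisfies the inequality in (4), with equality when $g$ is the function itself. We call this the *projection criterion*.

*Step 2: The lower bound.* Every pair in $G_0(u)\times G_1(u)$ is compatible. So in any structure, for bounded admissible $g$,
$$\mathbb E[(Z-\pi)g]=\mathbb E\big[\pi(1-\pi)\{\mathbb E(g\mid U,Z=1)-\mathbb E(g\mid U,Z=0)\}\big]\le0.$$
Let $\phi$ be convex, with right derivative $\phi'$. Then $\phi'(e)$ is bounded and admissible. Using (4),
$$\mathbb E\phi(\pi)-\mathbb E\phi(e)\ge\mathbb E[\phi'(e)(\pi-e)]=\mathbb E[\phi'(e)(\pi-Z)]\ge0.$$
Taking $\phi(t)=t^2$ gives $\mathbb E[e(\pi-e)]\ge0$. Since $\mathbb E\pi=\mathbb Ee$, this is the second part of (2).

*Step 3: Attainment.* Define
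$$\alpha(A)=\mathbb E[(1-Z)e\,\mathbf 1(W\in A)],\qquad\beta(B)=\mathbb E[Z(1-e)\mathbf 1(W\in B)].$$
By (4) these have equal mass. If $A$ contains all points compatible with a point of $B$, then $g=(1-Z)\mathbf 1_A+Z\mathbf 1_B$ is admissible, and (4) gives $\beta(B)\le\alpha(A)$. So $\alpha$ and $\beta$ have a coupling $\gamma$ on $H_{01}$.

The function $e(w_0,0)-e(w_1,1)$ is nonnegative on $H_{01}$, and its $\gamma$-integral is $-\mathbb E[(Z-e)e]=0$. Hence the two values agree $\gamma$-almost everywhere. Their common value $t$ lies in $(0,1)$, because $\alpha$ is concentrated on $\{e>0\}$ and $\beta$ on $\{e<1\}$.

Build a distribution of $(T,W,Z)$ as follows:

- Give $T=(w_0,w_1)$ and $(W,Z)=(w_0,0)$ the measure $\gamma/t$.
- Give $T=(w_0,w_1)$ and $(W,Z)=(w_1,1)$ the measure $\gamma/(1-t)$.
- The first two parts reproduce the data on $\{e\ne Z\}$. On $\{e=Z\}$, use the observed distribution and let $T$ be a separately labeled copy of $(W,Z)$.

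In all cases $\mathbb P(Z=1\mid T)=e$. Select, as a function of $T$, a type $U$ that can produce the observations recorded in $T$. This gives a structure with $\pi=\mathbb E(e\mid U)$. Then $\operatorname{var}(\pi)\le\operatorname{var}(e)$, and (2) forces $\pi=e$. By (2) again, a structure is least exactly when $\pi=e$. ∎

**Proof of corollary 1.** By (4), $P_0^*$ and $P_1^*$ are probability measures. Under $P_z^*$, the variable $e(W,z)$ has the same distribution as $e$ has in the data.

Take a least structure. Since $\pi=e$, we have $P_z^*(B)=\mathbb E[\mathbb P(W\in B\mid U,Z=z)]$. So assigning the instrument independently of $U$ generates $P^*$.

Conversely, suppose a distribution of $U$ generates $P^*$ under the baseline model. Draw $(U,W_0,W_1)$ with $W_z\in G_z(U)$ and $W_z\sim P_z^*$. The variables $e(W_1,1)\le e(W_0,0)$ have the same distribution, so they have a common value $T$. Given these variables, draw $Z=1$ with probability $T$, and set $W=W_Z$. This undoes the reweighting and gives a structure for the original data. It has $\pi=\mathbb E(T\mid U)$, so it is least by (2). This proves part 1.

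If $Q$ does not falsify the model, then $Q_0$ and $Q_1$ have a coupling on $H_{01}$. Therefore
$$\mathbb E\frac{dQ_Z}{dP_Z^*}(W)\le\int e(\cdot,1)\,dQ_1+\int\{1-e(\cdot,0)\}\,dQ_0\le1.$$
Jensen's inequality gives part 2. Equality requires the ratio to equal one almost surely. Since $P_z^*$ is equivalent to $P_z$, this means $Q=P^*$. ∎

**Proof of theorem 1.** We construct distributions $\nu_z$ on tuples that are compatible on every edge. We require that $w_z\sim P_z$ under $\nu_z$. We also require that on each edge the propensity given the whole tuple equals $e_{zz'}$. Start from one vertex and add leaves one at a time.

Suppose the construction is complete on a subtree $A$, and attach $z'$ to $z\in A$. Apply proposition 2 to the model whose type is a pair in $H_{zz'}$ and whose observation is the corresponding coordinate. Let $\lambda_z$ and $\lambda_{z'}$ be the conditional distributions of the pair in a least structure.

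Let $K$ be the kernel of $w_{z'}$ given $w_z$ under $\lambda_z$. Let $N$ be the kernel of the other coordinates in $A$ given $w_z$ under $\nu_z$. By A1 and selection, we can modify both kernels on a $P_z$-null set so that they always produce values compatible on the edges. Set
$$\widetilde\nu_y=\nu_y\otimes K\quad(y\in A),\qquad\widetilde\nu_{z'}=\lambda_{z'}\otimes N.$$
Then $\widetilde\nu_z=P_z\otimes K\otimes N=\lambda_z\otimes N$. So on every edge, old or new, both distributions have been extended by the same kernel. This leaves their likelihood ratio unchanged and completes the induction.

Now draw $Z$, draw a tuple from $\nu_Z$, and set $W=w_Z$. By A2 we can select a type $U$ that can produce the whole tuple. On each edge $\pi_{zz'}=\mathbb E(e_{zz'}\mid U)$, so (2) gives $\pi_{zz'}=e_{zz'}$. Since (2) applies to every edge of every structure, this structure is least, and every least structure has the same property. ∎

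**Proof of lemma 1.** Number the cycle $1,\ldots,k$, with $k\ge3$ and indices taken modulo $k$. Let $H$ be the set of compatible tuples on it.

A tuple that is compatible on all but one edge of the cycle belongs to $H$. To see this, extend that path to a spanning tree, fill in the other coordinates one at a time using A1, and apply A2.

For $w\in H$, let $A_i(w)$ be the set of values that can replace $w_i$ while keeping the tuple in $H$. By the previous paragraph, $A_i(w)$ is the set of values compatible with $w_{i-1}$. It is also the set of values compatible with $w_{i+1}$.

Replacing one coordinate leaves at least one of $w_{i-1}$ and $w_{i+1}$ unchanged, so it changes none of the sets $A_i$. By successive replacements, $\prod_iA_i(w)\subseteq H$, and all members of this product have the same sets $A_i$.

Any single coordinate value determines the adjacent sets, and hence the whole product. Distinct products are therefore disjoint in every coordinate. By A1 they cover each $\mathcal W_i$. Label each value by the product it belongs to. ∎

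**Proof of theorem 2.** Let $V(\mu)$ be the vector of variances $\operatorname{var}(\pi_{zz'})$. Let $m$ be the distribution of $(U,Z)$. Each variance is an increasing affine function of
$$\sum_u\frac{m(u,z')^2}{m(u,z)+m(u,z')},$$
with $0/0=0$, so it is continuous and convex in $m$. For nonnegative weights $\lambda$, define
$$v(\lambda)=\min_\mu\lambda\cdot V(\mu),\qquad\Delta(P)=v(1,\ldots,1)-\sum_{\{z,z'\}}\min_\mu V_{zz'}(\mu).$$
A structure is determined by the data and a kernel from $(W,Z)$ to $U$. These kernels range over a compact set that does not depend on the data. So the minima are attained and $\Delta$ is continuous.

Any structure on one edge extends to the remaining instrument values. Thus, by proposition 2, $\Delta(P)=0$ exactly when a least structure exists.

*Part 1.* By continuity of $\Delta$, we may assume that each $P_z$ has full support. Apply the construction in theorem 1 to a spanning tree. Any other edge closes a cycle, which carries the labels of lemma 1. Each constructed tuple has a single label on this cycle.

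On an edge of the cycle, $e_{zz'}$ is the probability of $z'$ given the label. Indeed, for admissible $g$ there is a constant for each label that lies above the values of $g(\cdot,z')$ and below those of $g(\cdot,z)$ with that label. Replacing $g$ by these constants can only increase $\mathbb E[(Z-e)g]$, and makes it zero. The projection criterion follows.

Along the tree edges of the cycle, the propensity given the tuple thus depends only on the label. So the distributions $\nu_z(\cdot\mid\text{label})$ coincide around the cycle. On the remaining edge, the propensity given the tuple is therefore $e_{zz'}$ as well. Passing from the tuple to $U$ as in theorem 1 gives a least structure.

*Part 2.* Take a tuple $w$ that is compatible along some spanning tree but is not compatible. Let $P_z$ be the point mass at $w_z$. On each tree edge the baseline model is not falsified, so $e_{zz'}$ is constant. A least structure would then give $U$ the same distribution at all $z$. Any type in its support could produce all of $w$, a contradiction. Hence the open set $\{\Delta>0\}$ is nonempty.

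Fix data in this set. The function $v$ is continuous and concave, so it is differentiable on a dense set of strictly positive weights. At such a weight $\lambda$, the vector $V(\mu)$ of any minimizer is a supergradient, so it equals $\nabla v(\lambda)$.

If all these gradients were equal, $v$ would be linear and $\Delta$ would be zero. So there are two strictly positive weight vectors with different gradients. The corresponding sets of minimizing distributions $m$ are disjoint, compact, and convex. An affine function is therefore negative on one set and positive on the other. Write this function as $\mathbb E[g(U,Z)]$. Both weighted sums are strict relaxations, since two bounded variables that are ordered by $\le_{\rm cx}$ and have equal variances have the same distribution. ∎

**Proof of proposition 3.** The proposed $e$ is admissible. Let $g$ be bounded and admissible. Then $g(w,1)\le g(w,0)$ for all $w$, and there is a constant $c$ with $g((1,y'),1)\le c\le g((0,y),0)$ for all $y,y'$.

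Bound $(Z-e)g(W,Z)$ by $(Z-e)g(W,1)$ when $X=1$, and by $(Z-e)g(W,0)$ when $X=0$. Conditioning on $W$ and using (3),
$$\mathbb E[(Z-e)g]\le c\,\mathbb E[X(q-\kappa)_+]-c\,\mathbb E[(1-X)(\kappa-q)_+]=0.$$
Equality holds for $g=e$, with $c=\kappa$. The projection criterion identifies $e$.

Since $e\le\kappa$ when $X=1$ and $e\ge\kappa$ when $X=0$, we have $\operatorname{cov}(X,e)\le0$. So both sides of (3) equal $\operatorname{cov}(X,Z-e)\ge\operatorname{cov}(X,Z)>0$, which implies $0<\kappa<1$.

In a least structure, a complier with $\pi>0$ has $\pi=e(1,Y_1)\le\kappa$. A complier with $\pi<1$ has $\pi=e(0,Y_0)\ge\kappa$. Hence $\pi=\kappa$ for almost all compliers.

Let $C=X(1)-X(0)$. In any structure,
$$\mathbb E[(Z-\pi)Y]=\mathbb E[\pi(1-\pi)C(Y_1-Y_0)],\qquad\mathbb E[(Z-\pi)X]=\mathbb E[\pi(1-\pi)C]. \tag{5}$$
In a least structure, the ratio of the left sides is $\beta^*$ and the ratio of the right sides is the LATE. Apply theorem 1 and proposition 1. ∎

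**Proof of proposition 4.** In each equation, the left side minus the right side is continuous and strictly monotone. At $p$, both differences equal $p(1-p)(1-\int\max\{f_0,f_1\})<0$. The first is positive at $0$ and the second at $1$. This locates the two roots.

Extend $e$ by $e(*,1)=\underline\kappa$ and $e(*,0)=\overline\kappa$. This function is admissible. Any admissible $g$ satisfies $g(y,1)\le g(y,0)$, $g(y,1)\le g(*,0)$, and $g(*,1)\le g(y,0)$. Therefore
$$\mathbb E[(Z-e)g\mid W=y]\le(q(y)-\overline\kappa)_+\,g(*,0)-(\underline\kappa-q(y))_+\,g(*,1).$$
By the two defining equations, the integral of the right side cancels the contribution of $\{W=*\}$. Equality holds for $g=e$. So $e$ is the isotonic propensity, and proposition 1 gives the falsification point.

By corollary 1, the distribution of $Y_x$ in a least structure dominates the restrictions of both $P_0^*$ and $P_1^*$ to $\mathbb R$. So it dominates $f^*$. The second term in $f^*$ exceeds the first only where $q<\underline\kappa$, and hence
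$$\int f^*=1-\frac{\mathbb P(X\ne x,Z=1)}{\underline\kappa}+\frac{\mathbb E[\mathbf 1(X=x)(\underline\kappa-q)_+]}{\underline\kappa(1-\underline\kappa)}=1.$$
The distribution therefore has density $f^*$. ∎

**Proof of corollary 2.** By (5) and the definition of $\beta^*$,
$$(\tau-\beta^*)\operatorname{cov}(X,Z-\pi)=\operatorname{cov}(Y-\beta^*X,\ e-\pi).$$
By (2), $\mathbb E[(\pi-e)^2]\le\eta^2$. Apply the Cauchy–Schwarz inequality to the right side and to $\operatorname{cov}(X,\pi-e)$. ∎

**Proof of proposition 5.** Step 1 of the proof of proposition 2 applies to any finite measure $m$. It gives a minimizer $e_m$ with $\int(Z-e_m)\,dm=0$.

Let $m'=m+\rho$, where $\rho\ge0$ is concentrated on $\{Z=1\}$. Replace $e_m$ by $\min\{e_m,e_{m'}\}$ and $e_{m'}$ by $\max\{e_m,e_{m'}\}$. Both are admissible, and the sum of the two losses does not increase. By uniqueness, $e_m\le e_{m'}$ holds $m$-almost everywhere. Hence
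$$\int|e_{m'}-e_m|\,dm=\int(1-e_{m'})\,d\rho\le\|\rho\|.$$
The same bound holds for mass added on $\{Z=0\}$, by symmetry.

Now let $m=P\wedge P'$, and reach each of $P$ and $P'$ from $m$ in two such steps. This gives $\int|e-e'|\,dm\le\|P-P'\|$. The remainders $P-m$ and $P'-m$ together contribute at most another $\|P-P'\|$ to the difference of expectations. ∎

## C Proofs for Section 4

We use the ordered form of Strassen's theorem (Kamae, Krengel, and O'Brien 1977, theorem 1). Let $Q$ and $Q'$ be probability measures on a Polish space with a closed partial order. If $\int g\,dQ'\le\int g\,dQ$ for all bounded nonincreasing Borel $g$, then $Q'=QK$ for a kernel $K$ that only moves points upward.

**Proof of theorem 3.**

*Step 1: The projection.* As in proposition 2, clipping and taking upper limits show that $s$ exists, is unique, and can be taken to satisfy $|s|\le M$. Perturbing $s$ by a bounded function $g$ that is nonincreasing in $w$ gives
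$$\int_0^1\!\!\int(\sigma_z-s_z)g_z\,dP_z\,dz\le0. \tag{6}$$
Next perturb $s$ by $\pm\varepsilon b(z)h(s)$, with $b$ bounded and $h$ in a countable family of Lipschitz functions dense in $C[-M,M]$. This shows that, for almost every $z$,
$$\int(\sigma_z-s_z)h(s_z)\,dP_z=0\quad\text{for all bounded Borel }h. \tag{7}$$

*Step 2: The lower bound.* Take a smooth structure. The curve $z\mapsto\mu_z$ is continuous in total variation, so one probability measure dominates all the $\mu_z$. The associated $L^1$ space is separable, since countably many coordinates determine a path. Lebesgue's differentiation theorem for Bochner integrals then gives, for almost every $z$,
$$\frac{\mu_{z+h}-\mu_z}{h}\to S_z\mu_z,\qquad\frac{P_{z+h}-P_z}{h}\to\sigma_zP_z \tag{8}$$
in total variation as $h\downarrow0$.

Fix a $z$ at which (7) and (8) hold. For any bounded nonincreasing Borel $g$, monotonicity of paths gives
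$$\int g\,d(P_{z+h}-P_z)\le\int g(u_z)\,d(\mu_{z+h}-\mu_z).$$
So $\int g\sigma_z\,dP_z\le\mathbb E_z[S_zg(U_z)]$. Take $g=\phi'(s_z)$ with $\phi$ convex, and use (7). This gives
$$\mathbb E_z\big[\phi'(s_z(U_z))\,\{S_z-s_z(U_z)\}\big]\ge0.$$
The tangent line inequality yields the convex order. The choice $\phi(t)=t^2$ yields the second claim of part 1.

*Step 3: A discrete construction.* Let $h=2^{-n}$ and $z_j=jh$. Define
$$Q_j=P_{z_j}+\int_{z_j}^{z_{j+1}}s_tP_t\,dt.$$
Then $Q_j=r_jP_{z_j}$, where
$$r_j(w)=1+\int_{z_j}^{z_{j+1}}s_t(w)\exp\Big(\int_{z_j}^t\sigma_v(w)\,dv\Big)dt.$$
For large $n$ this is positive, and $\log r_j(w)=\int_{z_j}^{z_{j+1}}s_t(w)\,dt+O(h^2)$ uniformly in $j$ and $w$. Also,
$$P_{z_{j+1}}-Q_j=\int_{z_j}^{z_{j+1}}(\sigma_t-s_t)P_t\,dt.$$
By (6), this signed measure gives every bounded nonincreasing function a nonpositive integral. Taking the constants $\pm1$ shows that $Q_j$ has mass one. So there is an upward kernel $K_j$ with $Q_jK_j=P_{z_{j+1}}$.

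Run a Markov chain from $P_0$ with these kernels, and hold it constant on each interval $[z_j,z_{j+1})$. Let $\nu^n$ be the distribution of the resulting path. Induction on $j$ gives
$$\int f(u_{z_j})\prod_{i<j}r_i(u_{z_i})\,d\nu^n=\int f\,dP_{z_j}$$
for bounded Borel $f$. Define
$$L_z(u)=\exp\int_0^zs_t(u_t)\,dt.$$
The product above equals $L_{z_j}(u)e^{O(h)}$. So for each dyadic $z$,
$$\int f(u_z)L_z\,d\nu^n\to\int f\,dP_z. \tag{9}$$
The products are bounded away from zero, and $P_z\le e^MP_0$. Hence there is a constant $C$ such that, for all $t$ and all large $n$,
$$\nu^n(u_t\in\cdot)\le CP_0. \tag{10}$$

*Step 4: Passing to the limit.* Let $\mathcal A$ be the set of nondecreasing maps $a$ from the dyadic rationals in $[0,1]$ to $\mathcal W$. It is compact and metrizable under pointwise convergence. View each $\nu^n$ as a measure on $\mathcal A$, and let $\nu$ be a weak limit along a subsequence.

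Every $a\in\mathcal A$ has one-sided limits. Indeed, any two cluster points from the same side are each below the other, because the order is closed. It follows that the left and right limits differ at only countably many points. Let $u_t$ be the right limit of $a$ at $t<1$, and let $u_1=a_1$. Then $u$ is a type. Under $\nu^n$ it is the original step path.

Suppose $a^k\to a$, and the two limits of $a$ agree at $t\in(0,1)$. Every cluster point of $u^k_t$ lies between $a_d$ and $a_{d'}$ for all dyadic $d<t<d'$. So $u^k_t\to u_t$. By dominated convergence, the map
$$a\mapsto\int_0^z\widetilde s_t(u_t)\,dt$$
is continuous on $\mathcal A$ whenever $\widetilde s$ is continuous.

The bound (10) passes to $\nu$, first for the coordinates $a_d$ and then for their right limits. Approximate $s$ in $L^1(dt\otimes P_0)$ by a continuous $\widetilde s$ with $|\widetilde s|\le M$. By (10), replacing $s$ with $\widetilde s$ changes $L_z$ by at most $Ce^M\|s-\widetilde s\|_1$ in mean, under $\nu$ and under every $\nu^n$ with $n$ large. We can therefore pass to the limit in (9). For continuous $f$ and dyadic $d$,
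$$\int f(a_d)L_d\,d\nu=\int f\,dP_d.$$
Letting $d\downarrow z$ gives $\int f(u_z)L_z\,d\nu=\int f\,dP_z$ for each $z<1$. The case $z=1$ is the display itself.

Let $\mu_z$ be the distribution of $u$ under $L_z\nu$. We have shown that $\mu_z$ is a probability measure under which $U_z\sim P_z$. Since
$$L_z=1+\int_0^zs_t(u_t)L_t\,dt,$$
this structure is smooth, with latent score $s_z(u_z)$. By part 1 it is least, and any least structure has the same score. This proves part 2.

*Step 5: The causal derivative.* In any structure,
$$\mathbb E_z[f(U_{z+h})-f(U_z)]=\int f\,d(P_{z+h}-P_z)-\int f(u_{z+h})\,d(\mu_{z+h}-\mu_z).$$
Divide by $h$ and use (8). Paths are right-continuous and $f$ is continuous, so the limit is $\int f\sigma_z\,dP_z-\mathbb E_z[S_zf(U_z)]$. Substituting $S_z=s_z(U_z)$ proves part 3. ∎

**Proof of corollary 3.** The difference between the two sides of the equation for $\kappa$ is continuous and nonincreasing in $\kappa$. It is nonnegative at $-M$ and nonpositive at $M$. So $\kappa_z$ exists, and it is measurable in $z$.

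The function $\sigma_z-R_z$ equals $\min\{\sigma_z,\kappa_z\}$ when $x=1$ and $\max\{\sigma_z,\kappa_z\}$ when $x=0$. It is therefore nonincreasing in the order (1). Any bounded nonincreasing $g$ satisfies $g(1,\cdot)\le c\le g(0,\cdot)$ for some $c$. So
$$\mathbb E_z(R_zg)\le c\,\mathbb E_z(R_z)=0,$$
with equality for $g=\sigma_z-R_z$. Expanding the square shows that $s_z=\sigma_z-R_z$.

For almost every $z$, $s_z$ has mean zero and nonpositive covariance with $X$. Hence
$$\mathbb E_z(XR_z)\ge\mathbb E_z(X\sigma_z)=\partial_z\mathbb P(X=1\mid Z=z).$$
Apply part 3 of theorem 3 to $f(x,y)=y$ and to $f(x,y)=x$, and take the ratio. ∎

## References

Apfel, N. and F. Windmeijer (2026): "The Generalized Falsification Adaptive Set for Violations of the Exclusion Restriction and Exogeneity," arXiv:2212.04814.

Barlow, R. and H. Brunk (1972): "The Isotonic Regression Problem and Its Dual," *Journal of the American Statistical Association*, 67.

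Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24.

Chan, T-H. H. (2026): "Universal Closest Refinement on Measurable Bipartite Relations," arXiv:2604.10274.

Chan, T-H. H. and Q. Xue (2024): "Symmetric Splendor: Unraveling Universally Closest Refinements and Fisher Market Equilibrium through Density-Friendly Decomposition," arXiv:2406.17964.

Chesher, A. and A. Rosen (2017): "Generalized Instrumental Variable Models," *Econometrica*, 85.

Dahl, C., M. Huber, and G. Mellace (2023): "It Is Never Too LATE," *Econometrics Journal*, 26.

Diegert, P., M. Masten, and A. Poirier (2026): "Assessing Sensitivity to IV Exclusion and Exogeneity without First Stage Monotonicity," arXiv:2604.07604.

Fujishige, S. (1980): "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Mathematics of Operations Research*, 5.

Gill, R., M. van der Laan, and J. Robins (1997): "Coarsening at Random: Characterizations, Conjectures, Counter-Examples," *Proceedings of the First Seattle Symposium in Biostatistics*.

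Heckman, J. and E. Vytlacil (2005): "Structural Equations, Treatment Effects, and Econometric Policy Evaluation," *Econometrica*, 73.

Hounyo, U. (2026): "Inference After Model Refutation," arXiv:2611.15552.

Huber, P. (1965): "A Robust Version of the Probability Ratio Test," *Annals of Mathematical Statistics*, 36.

Huber, P. and V. Strassen (1973): "Minimax Tests and the Neyman–Pearson Lemma for Capacities," *Annals of Statistics*, 1.

Imbens, G. and J. Angrist (1994): "Identification and Estimation of Local Average Treatment Effects," *Econometrica*, 62.

Kaido, H. and F. Molinari (2024): "Information Based Inference in Models with Set-Valued Predictions and Misspecification," working paper.

Kaido, H. and Y. Zhang (2019): "Robust Likelihood Ratio Tests for Incomplete Economic Models," working paper.

Kamae, T. and U. Krengel (1978): "Stochastic Partial Ordering," *Annals of Probability*, 6.

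Kamae, T., U. Krengel, and G. O'Brien (1977): "Stochastic Inequalities on Partially Ordered Spaces," *Annals of Probability*, 5.

Kechris, A. (1995): *Classical Descriptive Set Theory*, Springer.

Kitagawa, T. (2021): "The Identification Region of the Potential Outcome Distributions under Instrument Independence," *Journal of Econometrics*, 225.

Li, L., D. Kédagni, and I. Mourifié (2024): "Discordant Relaxations of Misspecified Models," *Quantitative Economics*, 15.

Liao, M. (2024): "Robust Bayesian Method for Refutable Models," arXiv:2401.04512.

Masten, M. and A. Poirier (2018): "Identification of Treatment Effects under Conditional Partial Independence," *Econometrica*, 86.

Masten, M. and A. Poirier (2020): "Salvaging Falsified Instrumental Variable Models," arXiv:1812.11598, first posted 2018. A shorter version appeared in *Econometrica*, 89 (2021).

Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36.

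Tan, Z. (2006): "A Distributional Approach for Causal Inference Using Propensity Scores," *Journal of the American Statistical Association*, 101.

Vorob'ev, N. (1962): "Consistent Families of Measures and Their Extensions," *Theory of Probability and Its Applications*, 7.
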